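\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Composing Replicated Payoffs Without Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant function market maker (CFMM) can replicate a monotonic payoff by
issuing a token that is a claim on just one of its reserves. We ask whether such
tokens still have well-defined prices when they are themselves deposited in
CFMMs. In our model there are no fees, tokens are priced at the value of their
backing, and pools hold at most a fixed fraction, less than one, of each token's
supply. We show that prices are unique in every network built from a given CFMM
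if, and only if, the square roots of its reachable reserves form a convex set.
For a smooth two-asset pool, this means an elasticity of substitution of at most
two. If all pools satisfy the condition, repeated arbitrage and repricing
converges geometrically, and the network cannot amplify value-weighted
volatility. If a pool violates it, two copies suffice to make prices ambiguous.
If that pool has two assets, approximating prices in networks of its copies is
also PPAD-hard. Finally, we find which monotonic payoffs can be made to satisfy
the condition, and the least extra collateral needed.
\end{abstract}

\section*{Introduction}
Angeris, Evans, and Chitra~\cite{monotonic} observed that a liquidity provider
can sell the components of a CFMM position separately. Given a nonnegative
monotonic payoff $f$ with finite replication cost, they construct a pool that
holds $f(p)$ units of the num\'eraire when the risky asset has price $p$. A claim
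on this reserve then pays $f(p)$. No oracle is needed, because arbitrageurs keep
the reserve at the right level.

The claim is a token, so it can be bundled with other assets and listed in a
pool. This can destroy the link between prices and payoffs. Take the pool for a
cash-or-nothing call with strike $1$, which holds one unit of the risky asset
below the strike and one unit of the num\'eraire above it. Let its risky asset be
a token with supply $2$, backed by $3/2$ units of the num\'eraire together with
the pool's num\'eraire reserve. At a token price of $3/4$, that reserve is empty
and the backing is worth $3/4$ per token. At a price of $5/4$, the reserve is
full and the backing is worth $5/4$ per token. Both prices are consistent, and
something outside the system has to choose between them. We ask which CFMMs rule
this out, however their tokens are combined.

\paragraph{Previous work.}
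The correspondence between CFMMs and concave portfolio values is developed
in~\cite{rmms,geometry}. The composition rules in~\cite{engel,geometry} combine
the trades that pools offer, and do not treat assets whose value comes from the
pools' own reserves. Layered token issuance is documented in~\cite{wu}.

The closest models are those of financial networks with cross-holdings, from
which we take our notion of a consistent valuation. The uniqueness theorems we
know of there rest on monotonicity or on contraction in the $\ell^1$
norm~\cite{en,suzuki,fischer,bf}. Nonmonotone claims can produce several
valuations~\cite{fischer,ambiguity}, and credit default swaps make approximate
clearing PPAD-hard~\cite{cds}. There is also an analogy with exchange economies
whose utilities have constant elasticity of substitution. These are tractable
when the elasticity is at least $1/2$~\cite{cmpv} and PPAD-hard below
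it~\cite{cpy}.

\paragraph{Comparisons and this work.}
We give a necessary and sufficient condition for uniqueness, which we call
\emph{root convexity}. It applies to pools with any number of assets and needs no
smoothness. It admits pools whose components are neither monotone nor
nonexpansive in $\ell^1$, so it covers networks that the arguments above do not.
The main observation is that arbitrage against a root convex pool is nonexpansive
in the Hellinger distance between values. For two-asset pools, which include all
those of~\cite{monotonic}, the same condition separates networks that can be
priced by convex optimization from networks that are PPAD-hard to price.

\paragraph{Summary.}
We set up the model and prove the characterization in~\S\ref{sec:composing}. We
apply it to specific payoffs, and compute the extra collateral they need,
in~\S\ref{sec:examples}. The scope of the assumptions is discussed
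in~\S\ref{sec:discussion}. The hardness reduction is in appendix~\ref{app:hard}.

\section{Composing payoffs}\label{sec:composing}
A \emph{pool} is described by its \emph{reachable set} $S\subseteq\reals^n_+$,
the reserves that its trading function allows. As in~\cite{geometry}, this set is
nonempty, closed, convex, and upward closed. The portfolio value at prices $c>0$
is
\[
U(c)=\min_{R\in S}c^TR,
\]
and we call the minimizers \emph{optimal} at $c$. We use the following standard
facts. The function $U$ is concave, and the optimal reserves are its
supergradients. They form a compact set that is upper semicontinuous in $c$.
Finally, $S=\{R\ge0\mid c^TR\ge U(c)\text{ for all }c>0\}$.

For a nonnegative, nondecreasing payoff $f$, the pool of~\cite{monotonic} has
$U(c_1,c_2)=c_1V(c_2/c_1)$, where
\[
V(p)=f(p)+pg(p),\qquad g(p)=\int_p^\infty\frac{df(q)}{q},
\]
and the replication cost $g(p)$ is assumed finite for $p>0$. The reserves
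$(f(p),g(p))$ are optimal at prices $(1,p)$. A payoff given on an interval is
extended by constants outside it.

\paragraph{Networks.}
A \emph{network} has finitely many pools and assets. The \emph{base assets}
$k\in\cB$ have given prices $c_k>0$ and include the num\'eraire. The
\emph{tokens} $k\in\cT$ have unknown prices $c_k\ge0$. We call each reserve of
each pool a \emph{leg}. Leg $i$ holds $R_i$ units of asset $\pi(i)$, so the pools
together hold
\[
H_k=\sum_{i:\,\pi(i)=k}R_i
\]
units of asset $k$. Token $k$ has supply $N_k>0$. It is backed by $b_k\ge0$ units
of the num\'eraire and a fraction $A_{ki}\ge0$ of each leg $i$. No leg is sold
twice, so $\sum_kA_{ki}\le1$.

Pools cannot hold more of a token than exists. We require slightly more: each
network comes with a number $0<\theta<1$ and obeys the \emph{caps}
\[
H_k\le\theta N_k,\qquad k\in\cT.
\]
Let $\cC$ be the set of reserve vectors that are reachable in every pool and obey
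the caps. We assume that it is nonempty.

\paragraph{Valuations.}
At prices $c$, arbitrageurs take as much value as they can from the pools, so the
reserves solve
\begin{equation}\label{eq:arb}
\text{minimize}\quad\sum_ic_{\pi(i)}R_i\qquad\text{subject to}\quad R\in\cC.
\end{equation}
When the caps are slack, this says that each pool holds optimal reserves. The
backing of one unit of token $k$ is then worth
\begin{equation}\label{eq:mark}
\hat c_k=\frac1{N_k}\Big(b_k+\sum_iA_{ki}c_{\pi(i)}R_i\Big).
\end{equation}
A \emph{valuation} is a vector of token prices such that $\hat c_k=c_k$ for all
$k\in\cT$, for some solution of~\eqref{eq:arb}.

\paragraph{Existence.}
Every network has a valuation. Comparing with a fixed point of $\cC$ shows that
the optimal value of~\eqref{eq:arb} is at most $C+\theta\sum_{\cT}N_kc_k$ for a
constant $C\ge0$. The correspondence $c\mapsto\hat c$ therefore maps the compact
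convex set
\[
\Big\{c\ge0\;\Big|\;(1-\theta)\sum_{\cT}N_kc_k\le C+\sum_{\cT}b_k\Big\}
\]
into itself. On this set, solutions of~\eqref{eq:arb} exist and are uniformly
bounded, because token holdings are capped and base prices are positive. The
correspondence has nonempty convex values and a closed graph, so Kakutani's
theorem gives a valuation.

\paragraph{Whole shares.}
The ambiguity in the introduction comes from selling legs separately. Suppose
instead that each token owns the same fraction of all legs of any given pool. Let
$c$ and $c'$ be valuations with slack caps, and let $R$ be the reserves at $c$.
In passing from $c$ to $c'$, the value of a pool rises by at most the sum of
$(c'_{\pi(i)}-c_{\pi(i)})R_i$ over its legs. Hence
\[
\sum_{\cT}N_k(c'_k-c_k)_+\le\sum_{\cT}H_k(c'_k-c_k)_+
\le\theta\sum_{\cT}N_k(c'_k-c_k)_+.
\]
So $c'\le c$, and $c'=c$ by symmetry, whatever the trading functions are.

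\subsection{Root convexity}\label{sec:root}
Square roots and reciprocals of vectors are taken elementwise. We say that a pool
is \emph{root convex} if the set
\[
\sqrt S=\{\sqrt R\mid R\in S\}
\]
is convex.

\paragraph{Main result.}
{\itshape A network in which every pool is root convex has exactly one valuation.
Moreover, for any reachable set $S\subseteq\reals^n_+$, the following are
equivalent.
\begin{enumerate}
\item[(a)] The pool $S$ is root convex.
\item[(b)] Every network whose pools are copies of $S$ has exactly one valuation.
\item[(c)] No network of two copies of $S$ has two distinct valuations with slack
caps.
\item[(d)] The function $G(z)=U(1/z)$ is convex on $z>0$.
\end{enumerate}}
\noindent
We prove the first sentence in~\S\ref{sec:unique}. It shows that (a) implies (b),
which clearly implies (c). We prove that (c) implies (d), and that (d) implies
(a), in~\S\ref{sec:ambiguous}.

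\paragraph{Two-asset pools.}
{\itshape A two-asset pool with optimal reserves $(f,g)$ and nonzero value
$V=f+pg$ is root convex if, and only if,}
\begin{equation}\label{eq:test}
\frac{f(p)}{V(p)^2}\quad\text{\itshape is nonincreasing on }p>0.
\end{equation}
To see this, we use (d). The function $1/G$ is positive and 1-homogeneous. If $G$
is convex, then $1/G$ has convex superlevel sets, and so is concave. Conversely,
the reciprocal of a positive concave function is convex. Now
$1/G(z)=z_1/V(z_1/z_2)$ is the perspective of $p/V(p)$, so (d) holds exactly when
$p/V(p)$ is concave. This function is locally Lipschitz, with one-sided
derivatives $f(p\pm)/V(p)^2$, which gives~\eqref{eq:test}.

If $f$ and $g$ are positive and differentiable, then $V'=g$ and $g'=-f'/p$, and
the test becomes
\[
\frac{d\log(f/g)}{d\log p}=\frac{f'V}{fg}\le2.
\]
The left side is the pool's elasticity of substitution. It equals $1$ for the
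constant product market maker.

\subsection{Uniqueness and stability}\label{sec:unique}
Assume in this subsection that every pool is root convex. Then $\sqrt\cC$ is
convex, since it is the product of the sets $\sqrt S$ of the pools, intersected
with the convex sets $\{x\mid\sum_{\pi(i)=k}x_i^2\le\theta N_k\}$.

\paragraph{Basic inequality.}
{\itshape Let $R$ and $R'$ solve~\eqref{eq:arb} at prices $c$ and $c'$, whose
base prices may differ. Then}
\begin{equation}\label{eq:basic}
\sum_{k\in\cT}N_k\Big(\sqrt{\hat c_k}-\sqrt{\hat c'_k}\Big)^2
\le\sum_{k\in\cB\cup\cT}\sqrt{H_kH'_k}\,\Big(\sqrt{c_k}-\sqrt{c'_k}\Big)^2.
\end{equation}
For the proof, write $q_i=c_{\pi(i)}$, $x_i=\sqrt{R_i}$, and $v_i=q_iR_i$, and
similarly with primes. The point $x$ minimizes $\sum_iq_ix_i^2$ over the convex
set $\sqrt\cC$, so
\begin{equation}\label{eq:foc}
\sum_iq_ix_i(\tilde x_i-x_i)\ge0\qquad\text{for all }\tilde x\in\sqrt\cC.
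\end{equation}
Take $\tilde x=x'$, and add the same inequality with the two solutions exchanged.
This gives
\begin{equation}\label{eq:mono}
\sum_i(x_i-x'_i)(q_ix_i-q'_ix'_i)\le0.
\end{equation}
Expanding both sides verifies the identity
\begin{equation}\label{eq:identity}
(x_i-x'_i)(q_ix_i-q'_ix'_i)
=\big(\sqrt{v_i}-\sqrt{v'_i}\big)^2-x_ix'_i\big(\sqrt{q_i}-\sqrt{q'_i}\big)^2.
\end{equation}
By Cauchy--Schwarz, $\sum_{\pi(i)=k}x_ix'_i\le\sqrt{H_kH'_k}$. It follows that
$\sum_i(\sqrt{v_i}-\sqrt{v'_i})^2$ is at most the right side of~\eqref{eq:basic}.

The remaining step is the usual data processing inequality for the Hellinger
distance. The number $\sqrt{N_k\hat c_k}$ is the Euclidean norm of the vector
with entries $\sqrt{b_k}$ and $\sqrt{A_{ki}v_i}$. The reverse triangle inequality
gives
\begin{equation}\label{eq:bundle}
N_k\Big(\sqrt{\hat c_k}-\sqrt{\hat c'_k}\Big)^2
\le\sum_iA_{ki}\big(\sqrt{v_i}-\sqrt{v'_i}\big)^2.
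\end{equation}
Summing over $k$ and using $\sum_kA_{ki}\le1$ proves~\eqref{eq:basic}.

\paragraph{Contraction.}
Fix the base prices, and give the token prices the complete metric
\[
d(c,c')=\Big(\sum_{\cT}N_k\big(\sqrt{c_k}-\sqrt{c'_k}\big)^2\Big)^{1/2}.
\]
The base terms in~\eqref{eq:basic} vanish, and the caps give
\[
d(\hat c,\hat c')\le\sqrt\theta\,d(c,c').
\]
Taking $c=c'$ shows that $\hat c$ does not depend on the chosen solution
of~\eqref{eq:arb}. Banach's theorem then shows that there is exactly one
valuation $c^\star$.

\paragraph{Incomplete arbitrage.}
Suppose that arbitrageurs stop at reserves $\tilde R\in\cC$ that leave a profit
of at most $W$ unclaimed. With $\tilde x=\sqrt{\tilde R}$,
inequality~\eqref{eq:foc} gives
\[
\sum_iq_i(\tilde x_i-x_i)^2\le\sum_iq_i\tilde R_i-\sum_iq_iR_i\le W.
\]
By~\eqref{eq:bundle}, using $\tilde R$ in~\eqref{eq:mark} moves $\hat c$ by at
most $\sqrt W$. After $\ell$ rounds of such arbitrage and repricing, the prices
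therefore satisfy
\begin{equation}\label{eq:rate}
d(c^\ell,c^\star)\le\theta^{\ell/2}d(c^0,c^\star)+\frac{\sqrt W}{1-\sqrt\theta}.
\end{equation}
In particular, $c^\star$ can be found to within $\eps$ by solving
$O\big((1-\theta)^{-1}\log(2+d(c^0,c^\star)/\eps)\big)$ instances of the convex
problem~\eqref{eq:arb}, each to accuracy $(1-\sqrt\theta)^2\eps^2/4$.

\paragraph{Volatility.}
Now let $c$ and $c'$ be the valuations at two sets of base prices. Let
$h_k=N_k-H_k$ be the amount of token $k$ held outside the pools. Since
$\sqrt{h_kh'_k}+\sqrt{H_kH'_k}\le N_k$, inequality~\eqref{eq:basic} gives
\begin{equation}\label{eq:vol}
\sum_{\cT}\sqrt{h_kh'_k}\,\Big(\sqrt{c_k}-\sqrt{c'_k}\Big)^2
\le\sum_{\cB}\sqrt{H_kH'_k}\,\Big(\sqrt{c_k}-\sqrt{c'_k}\Big)^2.
\end{equation}
When prices are positive, each term equals $4w_k\sinh^2(r_k/4)$. Here
$r_k=\log(c'_k/c_k)$ is the return, and $w_k$ is the geometric mean of the
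position's values before and after the move. For small returns, this is
$w_kr_k^2/4$ to leading order. In this sense, the value-weighted squared return
of the tokens held by investors is at most that of the base assets in the pools.
The bound does not depend on the size or depth of the network, or on $\theta$.

\subsection{Ambiguous prices}\label{sec:ambiguous}
We now fix an arbitrary reachable set $S\subseteq\reals^n_+$. Two distinct price
vectors $c,c'>0$, with optimal reserves $R,R'$, form a \emph{reversing pair} if
\begin{equation}\label{eq:reversing}
N_i:=\frac{c_iR_i-c'_iR'_i}{c'_i-c_i}>\max\{R_i,R'_i\}
\qquad\text{whenever }c_i\ne c'_i.
\end{equation}
In such a pair, each leg whose price changes moves in value against that change,
and by more than its holdings times the change.

\paragraph{Two pools.}
A reversing pair contradicts (c). Take two copies of $S$. If $c_i=c'_i$, let leg
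$i$ of both copies hold a base asset with this price. Otherwise, give each copy
its own token to hold in leg $i$, with supply $N_i$. Back this token with all of
leg $i$ of the other copy and with
\[
b_i=N_ic'_i-c_iR_i=N_ic_i-c'_iR'_i
\]
units of the num\'eraire. The two expressions agree by the definition of $N_i$.
The first is positive if $c'_i>c_i$, and the second is positive if $c_i>c'_i$.
By~\eqref{eq:reversing}, we can choose $\theta<1$ with
$\theta N_i>\max\{R_i,R'_i\}$ for all these $i$.

Put the first copy at $(c,R)$ and the second at $(c',R')$. The two formulas for
$b_i$ say that every token is priced at its backing, and all caps are slack.
Exchanging the copies gives a different valuation.

\paragraph{A curvature bound.}
Assume that there is no reversing pair. Fix $\bar c>0$, and choose $\lambda$ with
$\lambda_i\bar c_i>2R_i$ for all $i$ and all $R$ optimal at $\bar c$. By upper
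semicontinuity, there is an ellipsoid
$E=\{e\mid\sum_i\lambda_ie_i^2\le\eps\}$, with $\eps>0$, such that
$\lambda_ic_i>2R_i$ whenever $c\in\bar c+E$ and $R$ is optimal at any point of
$\bar c+E$. We claim that
\begin{equation}\label{eq:curv}
D(e):=U(\bar c+e)+U(\bar c-e)-2U(\bar c)+\sum_i\lambda_ie_i^2\ge0,\qquad e\in E.
\end{equation}

If not, $D$ has a minimizer $e\ne0$ on $E$. Let $R$ and $R'$ be optimal at
$c=\bar c-e$ and $c'=\bar c+e$. The quadratic
\[
\tilde e\mapsto(\bar c+\tilde e)^TR'+(\bar c-\tilde e)^TR-2U(\bar c)
+\sum_i\lambda_i\tilde e_i^2
\]
lies above $D$ and equals it at $e$, so $e$ also minimizes this quadratic on $E$.
The optimality conditions give a multiplier $\nu\ge0$ with
\[
R_i-R'_i=(1+\nu)\lambda_i(c'_i-c_i)\qquad\text{for all }i.
\]
Whenever $c_i\ne c'_i$, we then have
\[
N_i=(1+\nu)\lambda_ic_i-R'_i>2\max\{R_i,R'_i\}-R'_i\ge\max\{R_i,R'_i\}.
\]
This is a reversing pair, so~\eqref{eq:curv} holds.

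\paragraph{From (c) to (d).}
If (c) holds, there is no reversing pair and~\eqref{eq:curv} applies at every
$\bar c$. If $R$ and $\tilde R$ are both optimal at $\bar c$, then
$D(e)\le(R-\tilde R)^Te+\sum_i\lambda_ie_i^2$, which forces $R=\tilde R$. So the
concave function $U$ is differentiable, and hence continuously differentiable.

Fix $z>0$ and a direction $\delta$, and let $\bar c=1/z$ and
$\bar R=\nabla U(\bar c)$. We have
\[
\frac1{z_i\pm t\delta_i}
=\bar c_i\mp t\bar c_i^2\delta_i+t^2\bar c_i^3\delta_i^2+O(t^3).
\]
Using the continuity of $\nabla U$ for the $t^2$ term, and~\eqref{eq:curv} with
$e_i=t\bar c_i^2\delta_i$, we get
\[
\liminf_{t\to0}\frac{G(z+t\delta)+G(z-t\delta)-2G(z)}{t^2}
\ge\sum_i(2\bar R_i-\lambda_i\bar c_i)\bar c_i^3\delta_i^2.
\]
Letting $\lambda_i$ decrease to $2\bar R_i/\bar c_i$ shows that the left side is
nonnegative. This implies convexity by Schwarz's classical argument. If $G$ rose
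above a chord, then $G$ minus the chord, plus a small strictly convex quadratic,
would have an interior maximum on that segment. The lower limit would be negative
there.

\paragraph{From (d) to (a).}
Let $R$ be optimal at $c$. Then $G(z)\le\sum_iR_i/z_i$, with equality at $z=1/c$.
If $G$ is convex, its subgradient at $1/c$ must therefore have entries
$-c_i^2R_i$. Writing $G$ as the maximum of its tangents gives
\[
G(z)=\max_{(c,R)}\Big(2U(c)-\sum_ic_i^2R_iz_i\Big),
\]
where $(c,R)$ ranges over all prices and their optimal reserves. A point $x\ge0$
lies in $\sqrt S$ exactly when $\sum_ix_i^2/z_i\ge G(z)$ for all $z>0$. This is
the same as
\[
\sum_i\big(x_i^2/z_i+c_i^2R_iz_i\big)\ge2U(c)
\qquad\text{for all }z>0\text{ and all }(c,R).
\]
Taking the infimum over $z$ turns the condition into
$\sum_ic_i\sqrt{R_i}\,x_i\ge U(c)$ for all $(c,R)$. These inequalities are linear
in $x$, so $\sqrt S$ is convex. This completes the proof of the main result.

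\paragraph{Discussion.}
Root convexity is also necessary for the volatility bound, even without cycles.
Take one copy of $S$ holding base assets, and sell each leg as its own token.
By~\eqref{eq:identity}, the bound~\eqref{eq:vol} is then the same
as~\eqref{eq:mono}. If $S$ is not root convex, the argument above shows that it
has a reversing pair. Where $c'_i>c_i$, condition~\eqref{eq:reversing} gives
$(2c_i-c'_i)R_i>c'_iR'_i$. Hence $R_i>R'_i$ and, as $c_i^2\ge c'_i(2c_i-c'_i)$,
also $c_i^2R_i>(c'_i)^2R'_i$. So the $i$th term of~\eqref{eq:mono} is positive.
The case $c'_i<c_i$ is symmetric and the other terms are nonnegative,
so~\eqref{eq:vol} fails.

\subsection{Computational hardness}\label{sec:hard}
For two-asset pools, any failure of root convexity also makes it hard to find
even one valuation.

\paragraph{Hardness result.}
{\itshape Let $S\subseteq\reals^2_+$ be any reachable set that is not root
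convex. There are constants $\theta<1$ and $\eps>0$, depending only on $S$, for
which the following problem is PPAD-hard. Given a network of copies of $S$, with
rational $N$, $b$, $A$ and cap parameter $\theta$, find token prices within
$\eps$ of some valuation in every coordinate.}

\medskip\noindent
The proof is in appendix~\ref{app:hard}. Near a point where the elasticity is
$\sigma$, a change in the log ratio of the two prices changes the log ratio of
the two leg values by $1-\sigma$ times as much. If $\sigma>2$, a chain of pools
therefore amplifies small differences until the caps bind. Such chains can
simulate logic gates. For root convex pools and fixed $\theta$, in contrast,
\eqref{eq:rate} requires only logarithmically many convex problems.

\section{Examples}\label{sec:examples}
We now apply the condition to common trading functions and to the payoffs
of~\cite{monotonic}.

\subsection{Constant mean and power sum pools}
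For a constant mean pool, $S=\{R\mid\prod_iR_i^{w_i}\ge1\}$, we have $\sqrt S=S$.
These pools are root convex for all positive weights and any number of assets.

For $n\ge2$ and $0<\rho\le1$, the pool $S=\{R\mid\sum_iR_i^\rho\ge1\}$ has
$\sqrt S=\{x\ge0\mid\sum_ix_i^{2\rho}\ge1\}$. It is root convex exactly when
$\rho\le1/2$. With two assets and $\rho=1/2$, the legs are worth
\[
f(p)=\frac{p^2}{(1+p)^2},\qquad pg(p)=\frac p{(1+p)^2}.
\]
For $p>1$, the second leg loses value as its asset appreciates, and
$|f'|+|(pg)'|>g$. Both monotonicity and the $\ell^1$ bound fail, yet every
network of these pools has a unique valuation.

\subsection{Extra collateral}\label{sec:collateral}
A liquidity provider might try to obtain root convexity by changing the pool
while keeping the payoff $f$, which we assume is not identically zero. The
relation $V-pV'=f$ determines $V$ up to a linear term. Since the pool
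of~\cite{monotonic} has $V(p)/p\to0$ as $p\to\infty$, the two-asset pools with
payoff $f$ are those with value
\[
V_\kappa(p)=V(p)+\kappa p,\qquad\kappa\ge0.
\]
They hold $\kappa$ extra units of the risky asset.

\paragraph{Necessary condition.}
The function $V_\kappa(p)/p$ is nonincreasing. Multiplying~\eqref{eq:test} by its
square shows that root convexity requires $f(p)/p^2$ to be nonincreasing. In
other words, the payoff's leverage $pf'/f$ can be at most two.

\paragraph{Least collateral.}
Suppose that $f(p)/p^2$ is nonincreasing, so that $f$ is positive and locally
Lipschitz. Differentiating $f/V_\kappa^2$ turns~\eqref{eq:test} into
\[
(g+\kappa)(2f-pf')\ge ff'\qquad\text{almost everywhere}.
\]
So the pool is root convex exactly when $\kappa\ge\kappa^\star$, where
\begin{equation}\label{eq:kappa}
\kappa^\star=\esssup_{p>0}\left(\frac{f(p)f'(p)}{2f(p)-pf'(p)}-g(p)\right)_+.
\end{equation}
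The fraction is read as $+\infty$ when its denominator vanishes. If
$\kappa^\star=\infty$, no amount of collateral suffices.

\subsection{Capped power payoffs}
Let $f(p)=\min\{p,p_1\}^a$, with $a>0$ and $0<p_1<\infty$. For $a<2$ and $p<p_1$,
the expression in~\eqref{eq:kappa} is $ap^{a-1}/(2-a)-g(p)$. Its derivative is
$ap^{a-2}/(2-a)>0$, and $g(p_1)=0$, so
\[
\kappa^\star=\frac a{2-a}\,p_1^{a-1}.
\]
This diverges as $a$ increases to $2$. For $a\ge2$, no two-asset pool with this
payoff is root convex.

\subsection{Calls and the logarithmic payoff}
The cash-or-nothing call, the capped call, and the logarithmic payoff
of~\cite{monotonic} vanish near zero. The Black--Scholes cash-or-nothing call
with a positive strike is $o(p^2)$ there. All four violate the necessary
condition of~\S\ref{sec:collateral}. Whatever collateral is added, their pools
can be arranged into networks that are ambiguous and PPAD-hard to price.

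For the capped call $f(p)=\min\{(p-p_0)_+,\,p_1-p_0\}$, with $0<p_0<p_1$, one
pool is enough for ambiguity. Let its risky asset be a token with supply $1$,
backed by the num\'eraire leg and $p_0$ units of the num\'eraire. The equation
$c=p_0+f(c)$ holds on all of $[p_0,p_1]$, where the pool holds $\log(p_1/c)$
tokens. Every price between $\max\{p_0,p_1e^{-\theta}\}$ and $p_1$ is therefore a
valuation.

\section{Further discussion}\label{sec:discussion}

\paragraph{The role of the caps.}
The characterization does not rely on how scarce tokens are rationed. Suppose
that we drop the caps and consider only valuations at which the pools hold less
than the full supply of each token. Any two of these are valuations of a capped
network with $\theta$ close to $1$, so root convexity still gives uniqueness. The
two-pool construction still gives the converse. The hardness reduction does use
binding caps.

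\paragraph{Scope.}
Arbitrageurs in our model take prices as given, and token supplies are fixed. The
results do not address a holder who moves a pool in order to redeem against it.
The general converses use tokens that bundle legs with the num\'eraire, and pools
that may hold tokens in every leg. A system that forbids some of these
arrangements may admit more pools safely. We prove hardness only for two-asset
pools.

\section{Conclusion}
Selling the reserves of a CFMM separately enlarges the set of payoffs that can be
replicated, but the resulting tokens can lose their unique prices once they are
deposited in pools. In the model studied here, root convexity is exactly the
condition that prevents this in every network. It can be checked one pool at a
time, without knowing how the tokens will later be used. For a monotonic payoff,
it amounts to checking that $f/V^2$ is nonincreasing. It remains open how the
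condition changes when token supplies respond to prices.

\appendix

\section{Hardness reduction}\label{app:hard}
We prove the result stated in~\S\ref{sec:hard}. The general strategy of building
gadgets from one local failure of a structural condition is that of~\cite{cpy}.

\paragraph{Pure-Circuit.}
An instance of \textsc{Pure-Circuit} consists of nodes and gates, with each node
the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each
node, subject to the following rules.
\begin{itemize}
\item A NOT gate with input $0$ or $1$ outputs the opposite value.
\item A NOR gate outputs $1$ if both inputs are $0$, and $0$ if either is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in
$\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete, even if each node is the input of exactly
one gate~\cite[Cor.~2.3]{pure}. We reduce from this version.

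\paragraph{Operating point.}
Let $\varphi(y)=\inf\{R_1\mid(R_1,y)\in S\}$, which is closed, convex, and
nonincreasing. Up to the order of the coordinates, $\sqrt S$ is the epigraph of
$\chi(x)=\sqrt{\varphi(x^2)}$ on $x\ge0$. The function $\chi$ is nonincreasing
and continuous on its domain. Since it is not convex, it fails to be convex on
the interior of the interval where $0<\chi<\infty$.

On that interior, $\chi'(x)=\varphi'(x^2)\,x/\chi(x)$ almost everywhere. This is
a nondecreasing function times a positive, locally Lipschitz one, so the singular
part of the measure $\chi''$ is nonnegative. Its density must therefore be
negative on a set of positive measure. With $y=x^2$, the density is
\[
\big(2y\varphi''+\varphi'-y(\varphi')^2/\varphi\big)\big/\sqrt\varphi.
\]
Choose $y=\bar R_2>0$ where it is negative and $\varphi$ is twice differentiable,
in the sense that the subgradients of $\varphi$ have a first-order expansion
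there. (This holds almost everywhere.) Set $\bar R_1=\varphi(\bar R_2)>0$ and
$\bar p=-\varphi'(\bar R_2)$. Since $\varphi''\ge0$, we must have $\bar p>0$. Let
$\bar c=(1,\bar p)$, and let $s_i=\bar c_i\bar R_i/\bar c^T\bar R$ be the value
shares. Negativity of the density says that
\[
\gamma:=s_1\bar R_2\,\varphi''(\bar R_2)/\bar p\in[0,1/2).
\]
Fix a rational $\theta<1$ such that $u^\star:=\theta/(1+\theta)>\gamma$.

\paragraph{Pools and tokens.}
Let $\eta>0$ be small. All error terms below refer to $\eta\to0$ and are uniform
over the network, its size, and its valuations. For $|t|\le1$, define
\[
R_2(t)=\bar R_2(1-\eta s_1t),\qquad
R_1(t)=\varphi(R_2(t))=\bar R_1(1+\eta s_2t+o(\eta)).
\]
Every marginal price at $R(t)$ equals $\bar p(1+\eta\gamma t+o(\eta))$.

Each pool $j$ holds two tokens, $(j,1)$ and $(j,2)$, which no other pool holds.
Their supplies are $N_1=R_1(1)/\theta$ and $N_2=R_2(-1)/\theta$. At positive
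prices, the caps then confine the solution of~\eqref{eq:arb} for this pool to a
point $R(t_j)$ with $|t_j|\le1$.

We will choose offsets $|\beta_j|\le1$ and weights $a_{jl}\ge0$ whose row and
column sums are at most one. Token $(j,i)$ is backed by a fraction $a_{jl}$ of
leg $i$ of each pool $l$, and by
\[
b_{ji}=N_i\bar c_i(1+\eta\beta_{ji})-\bar c_i\bar R_i\sum_la_{jl}
\]
units of the num\'eraire, where $\beta_{j1}=0$ and $\beta_{j2}=\beta_j$. Since
$N_i\to\bar R_i/\theta$, this amount is positive for small $\eta$. All prices in
any valuation are then positive.

\paragraph{Linearization.}
Take any valuation, and write the price of token $(j,i)$ as
$\bar c_i(1+\eta y_{ji})$. Equation~\eqref{eq:mark} becomes
\[
y_{ji}=\beta_{ji}+\sum_la_{jl}\left(\frac{R_i(t_l)}{N_i}\,y_{li}
+\frac{R_i(t_l)-\bar R_i}{\eta N_i}\right).
\]
The first fraction is at most $\theta$ and the second is $O(1)$, so
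$\max|y_{ji}|=O(1)$. Put $u_j=y_{j2}-y_{j1}$. Subtracting the equations for
$i=1,2$, and using $s_1+s_2=1$, gives
\begin{equation}\label{eq:lin}
u_j=\beta_j+\theta\sum_la_{jl}(u_l-t_l)+o(1).
\end{equation}
The relative price at pool $j$ is $\bar p(1+\eta u_j+o(\eta))$. Optimality of
$t_j$ therefore gives
\begin{equation}\label{eq:opt}
\begin{cases}
u_j=\gamma t_j+o(1)&\text{if }|t_j|<1,\\
u_j\ge\gamma-o(1)&\text{if }t_j=1,\\
u_j\le-\gamma+o(1)&\text{if }t_j=-1.
\end{cases}
\end{equation}

Our choices will satisfy $|\beta_j|+\theta\sum_la_{jl}\le\theta$.
By~\eqref{eq:opt}, $|u_j-t_j|\le\max\{1,|u_j|\}+o(1)$. So $M=\max_j|u_j|$
satisfies $M\le\theta\max\{1,M\}+o(1)$, and hence
\begin{equation}\label{eq:apriori}
|u_j|\le\theta+o(1),\qquad|u_j-t_j|\le1+o(1).
\end{equation}

\paragraph{Amplification.}
Define the continuous map
\[
\mu(u)=\theta\big(\min\{1,u/\gamma\}-u\big),\qquad0<u<1,
\]
where the minimum is $1$ if $\gamma=0$. For $|u_j|$ in any fixed compact subset
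of $(0,1)$, condition~\eqref{eq:opt} gives
\begin{equation}\label{eq:step}
\theta(u_j-t_j)=-\sign(u_j)\,\mu(|u_j|)+o(1).
\end{equation}
The map $\mu$ takes values in $(0,\theta(1-\gamma)]$. If $\gamma>0$, it
multiplies points of $(0,\gamma]$ by $\theta(1-\gamma)/\gamma>1$. Above $\gamma$
it equals $u\mapsto\theta(1-u)$, which maps $[\gamma,\theta(1-\gamma)]$ into
itself and contracts toward $u^\star$. So the iterates $\mu^\ell$ converge to
$u^\star$, uniformly on compact subsets of $(0,1)$. Fix $L\ge1$ such that
$|\mu^\ell-u^\star|\le u^\star/50$ on $[u^\star/20,(1+\theta)/2]$ for all
$\ell\ge L$.

\paragraph{The network.}
For each node $v$, create a chain of $L_v\in\{L,L+1\}$ pools. Each pool after the
first has offset $0$ and weight $1$ on its predecessor. Define the \emph{signal}
$\xi_v=(1+\theta)(u_l-t_l)$, where $l$ is the last pool of the chain.
By~\eqref{eq:apriori}, $|\xi_v|\le2$ for small $\eta$.

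Consider the gate with output $v$. The first pool of the chain for $v$ has weight
$1/4$ on the last pool of each input's chain, and offset $-u^\star\tau_v/4$. The
threshold $\tau_v$ and the parity of $L_v$ are as follows.
\[
\begin{array}{lcc}
\text{gate}&\tau_v&L_v\\\hline
\text{NOT}&0&\text{odd}\\
\text{NOR}&-3/2&\text{odd}\\
\text{PURIFY, first output}&-1/2&\text{even}\\
\text{PURIFY, second output}&1/2&\text{even}
\end{array}
\]
Finally, add a readout pool for $v$, with offset $0$ and weight $1/4$ on the last
pool of its chain. All other weights are zero. A last pool feeds at most two
chains and one readout, so column sums are at most one. A first pool has
$|\beta_j|+\theta\sum_la_{jl}\le3u^\star/8+\theta/2\le\theta$, and the same bound
by $\theta$ is immediate for the other pools.

Let $\Sigma_v$ be the sum of the signals at the gate's inputs. By~\eqref{eq:lin},
the first pool has $u_j=u^\star(\Sigma_v-\tau_v)/4+o(1)$. If
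$|\Sigma_v-\tau_v|\ge1/4$, then $|u_j|$ lies in $[u^\star/20,(1+\theta)/2]$ for
small $\eta$. Now apply~\eqref{eq:lin} and~\eqref{eq:step} along the chain, whose
length does not depend on $\eta$. For small $\eta$, we obtain
\begin{equation}\label{eq:gate}
|\Sigma_v-\tau_v|\ge1/4\quad\Longrightarrow\quad
\big|\xi_v-(-1)^{L_v}\sign(\Sigma_v-\tau_v)\big|\le0.05.
\end{equation}

\paragraph{Constants.}
Round the $N_i$ and $b_{ji}$ to rationals within $\eta^2$. This moves the
endpoints of the range of $t_j$, and the right side of~\eqref{eq:lin}, by $o(1)$,
so the estimates above still hold. The readout pool for $v$ has
$u_j=u^\star\xi_v/4+o(1)$. We can therefore fix $\eta$, and then $\eps$, so
that~\eqref{eq:gate} holds and prices within $\eps$ of a valuation give each
$\xi_v$ to within $0.01$, by a fixed rational affine formula. All constants come
from a finite list that depends only on $S$, and the network has a constant
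number of pools per node. The reduction takes polynomial time.

\paragraph{Decoding.}
Assign $1$ to $v$ if the estimate of $\xi_v$ is at least $0.9$, assign $0$ if it
is at most $-0.9$, and assign $\bot$ otherwise. A node assigned $1$ has
$\xi_v\ge0.89$, and a node assigned $0$ has $\xi_v\le-0.89$. Whenever the premise
of~\eqref{eq:gate} holds, $v$ is assigned $1$ or $0$ according to the sign in its
conclusion.

The NOT rule follows at once. For NOR, two inputs equal to $0$ give
$\Sigma_v\le-1.78<\tau_v-1/4$, so the output is $1$. An input equal to $1$ gives
$\Sigma_v\ge0.89-2>\tau_v+1/4$, so the output is $0$. For PURIFY, an input in
$\{0,1\}$ has a signal beyond both thresholds by more than $1/4$, so both outputs
copy it. Any signal is at distance at least $1/2$ from one of the two thresholds,
so at least one output is always in $\{0,1\}$. The assignment solves the
\textsc{Pure-Circuit} instance, which completes the proof.

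\end{document}
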